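# Rows and Columns: A Short Proof of Exact Sampling for DPPs and k-DPPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard sampler for a determinantal point process (DPP) first selects eigenvectors of the kernel and then selects items from their span. Its correctness is usually established by two different arguments: a determinant expansion shows that the DPP is a mixture of elementary processes, and a volume computation shows that the item loop samples each component. We show that one argument suffices. A short induction describes the item loop, and applying it to both the columns and the rows of a square root of the kernel gives the sampling theorem. The proof does not invoke the Cauchy–Binet formula, marginal kernels, Schur complements, or a normalization identity, and it covers singular kernels with no extra case. It also yields the normalizing constant and the sampler of Kulesza and Taskar for k-DPPs.

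## 1. Introduction

Determinantal point processes (DPPs) are distributions over subsets that favor dissimilar items. Much of their practical appeal comes from an exact sampling algorithm due to Hough et al. (2006). Kulesza & Taskar (2011) state its correctness as their Theorem 1, and they build on its supporting lemmas to normalize and sample k-DPPs, in which the size of the set is fixed.

The algorithm has two loops, and the usual proofs bring a separate tool to each. The first loop is justified by expanding a determinant as a sum over sets of eigenvectors, most directly with the Cauchy–Binet formula (Hough et al., 2006; Barthelmé et al., 2019). The second is justified by the "base times height" formula for Gram determinants (Hough et al., 2006; Kulesza & Taskar, 2012) or by Schur complements (Tremblay et al., 2018).

We show that the analysis of the second loop already justifies the first. The idea is easiest to see for sets of size one. Write the kernel as $L=BB^\top$, where the columns of $B$ are scaled eigenvectors, and form the table of squared entries of $B$. Its column sums are the eigenvalues, and its row sums are the diagonal entries of $L$. The sampler chooses a column in proportion to its sum and then an entry in proportion to its value, so it reaches each row in proportion to that row's sum. For sets of size $k$ we use the table of squared $k\times k$ minors. The second loop supplies its column sums, and the same loop, run on $B^\top$, supplies its row sums.

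Section 2 proves the sampling theorem for DPPs, and Section 3 treats k-DPPs. Section 4 compares the proof with earlier ones and credits the ideas it shares with them.

## 2. Determinantal point processes

Let $\mathcal Y=\{1,\dots,N\}$, and let $L$ be a real positive semidefinite $N\times N$ matrix. The DPP with kernel $L$ is given by

$$\mathcal P_L(Y)=\frac{\det(L_Y)}{\det(L+I)},\qquad Y\subseteq\mathcal Y. \tag{1}$$

We do not assume that these numbers sum to one; this will follow from Theorem 1.

For a matrix $A$, we write $A_{Y,J}$ for the submatrix with rows $Y$ and columns $J$. A colon stands for all indices, $L_Y$ means $L_{Y,Y}$, and the empty determinant is $1$. The $i$th coordinate of a vector $\boldsymbol v$ is $\boldsymbol v(i)$. Fix any orthonormal eigendecomposition $L=\sum_{n=1}^N\lambda_n\boldsymbol v_n\boldsymbol v_n^\top$, and for $J\subseteq\{1,\dots,N\}$ put

$$\lambda^J=\prod_{n\in J}\lambda_n,\qquad H_J=\operatorname{span}\{\boldsymbol v_n:n\in J\}.$$

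### 2.1. Sampling

Algorithm 1 is the sampler in Kulesza & Taskar (2011), with its second loop written as a subroutine.

> **Algorithm 1** DPP sampler
>
> **Input:** pairs $(\boldsymbol v_n,\lambda_n)$, $n=1,\dots,N$
> 1. Put each $n$ in $J$ independently with probability $\lambda_n/(\lambda_n+1)$.
> 2. Output $\mathrm{Select}(H_J)$.
>
> **Subroutine** $\mathrm{Select}(H)$, for a subspace $H\subseteq\mathbb R^N$
> 1. $Y\leftarrow\emptyset$.
> 2. While $H\ne\{0\}$:
>    - take an orthonormal basis $V$ of $H$;
>    - pick $i\in\mathcal Y$ with probability $\frac1{|V|}\sum_{\boldsymbol v\in V}\boldsymbol v(i)^2$;
>    - set $Y\leftarrow Y\cup\{i\}$ and $H\leftarrow\{\boldsymbol x\in H:\boldsymbol x(i)=0\}$.
> 3. Return $Y$.

**Theorem 1** (Hough et al., 2006; Kulesza & Taskar, 2011, Theorem 1). *For every positive semidefinite $L$, Algorithm 1 outputs each $Y\subseteq\mathcal Y$ with probability $\mathcal P_L(Y)$.*

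The choice of $V$ in the subroutine is immaterial, since $\sum_{\boldsymbol v\in V}\boldsymbol v(i)^2$ is the squared length of the projection of the $i$th standard basis vector onto $H$. An item $i$ can be picked only if some vector of the current subspace is nonzero at $i$. Hence each pick lowers the dimension by exactly one, and no item is picked twice.

**Definition 1.** *For a subspace $H$ of dimension $k$, let $p_H(Y)$ be the probability that $\mathrm{Select}(H)$ returns $Y$. Thus $p_H$ is a probability distribution on sets of size $k$.*

**Lemma 1.** *Let $H\subseteq\mathbb R^N$ have dimension $k$, and let $A$ be any $N\times k$ matrix whose columns lie in $H$. For every $Y$ of size $k$,*

$$\det(A^\top A)\,p_H(Y)=\det(A_{Y,:})^2. \tag{2}$$

*Proof.* We use induction on $k$. For $k=0$ both sides are $1$. Otherwise fix $i\in Y$. The vectors of $H$ that vanish at $i$ form a subspace of dimension at least $k-1$. So $H$ has an orthonormal basis, written as the columns of $Q=[\,\boldsymbol u\;\;W\,]$, in which row $i$ of $W$ is zero. Then

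$$\Pr(\text{first pick is }i,\ \text{output is }Y)=\frac{\boldsymbol u(i)^2}{k}\det(W_{Y\setminus\{i\},:})^2=\frac1k\det(Q_{Y,:})^2. \tag{3}$$

For the first equality, note that $i$ is picked first with probability $\boldsymbol u(i)^2/k$. If this is nonzero, the loop continues from the column span of $W$, and the induction hypothesis applies with $W^\top W=I$. The second equality is expansion along row $i$, which is $(\boldsymbol u(i),0,\dots,0)$.

Write $A=QR$ with $R$ square, and multiply Equation (3) by $\det(A^\top A)=\det(R)^2$. The right side becomes $\det(A_{Y,:})^2/k$, whichever $i$ was fixed. Summing over the $k$ elements $i\in Y$ gives Equation (2). ∎

*Proof of Theorem 1.* Let $B$ have columns $\sqrt{\lambda_n}\,\boldsymbol v_n$, so that $BB^\top=L$ and $B^\top B=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. Fix $Y$, let $k=|Y|$, and let $G\subseteq\mathbb R^N$ be any $k$-dimensional subspace containing the $k$ rows of $B_{Y,:}$. For $|J|=k$, apply Lemma 1 once to $B_{:,J}$ and once to $(B_{Y,:})^\top$:

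$$\lambda^J\,p_{H_J}(Y)\;=\;\det(B_{Y,J})^2\;=\;\det(L_Y)\,p_G(J). \tag{4}$$

Since $p_G$ is a probability distribution, summing over $J$ gives

$$\sum_{|J|=k}\lambda^J\,p_{H_J}(Y)=\det(L_Y). \tag{5}$$

Algorithm 1 chooses $J$ with probability $\lambda^J/\prod_n(\lambda_n+1)=\lambda^J/\det(L+I)$, and it can output $Y$ only if $|J|=k$. Dividing Equation (5) by $\det(L+I)$ proves the theorem. ∎

## 3. k-DPPs

The k-DPP of Kulesza & Taskar (2011) restricts Equation (1) to sets of size $k$ and renormalizes:

$$\mathcal P_L^k(Y)=\frac{\det(L_Y)}{\sum_{|Y'|=k}\det(L_{Y'})},\qquad |Y|=k. \tag{6}$$

Equation (5) concerns one size at a time, so it applies here unchanged. Let $e_l^n$ be the sum of $\lambda^J$ over all $J\subseteq\{1,\dots,n\}$ of size $l$, that is, the $l$th elementary symmetric polynomial in $\lambda_1,\dots,\lambda_n$. Summing Equation (5) over $Y$ gives the normalizing constant:

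$$\sum_{|Y|=k}\det(L_Y)=e_k^N. \tag{7}$$

In particular, $\mathcal P_L^k$ is defined exactly when $k\le\operatorname{rank}(L)$.

Separating the sets that omit $n$ from those that contain it gives the familiar recurrence, used for k-DPPs by Kulesza & Taskar (2012):

$$e_l^n=e_l^{n-1}+\lambda_n e_{l-1}^{n-1}\qquad(n,l\ge1). \tag{8}$$

The boundary values are $e_0^n=1$ for $n\ge 0$ and $e_l^0=0$ for $l\ge1$.

### 3.1. Sampling from k-DPPs

Only the choice of $J$ changes.

> **Algorithm 2** k-DPP sampler
>
> **Input:** pairs $(\boldsymbol v_n,\lambda_n)$, $n=1,\dots,N$, and a size $k$
> 1. $J\leftarrow\emptyset$ and $l\leftarrow k$.
> 2. For $n=N,\dots,1$, stopping once $l=0$:
>    - with probability $\lambda_n e_{l-1}^{n-1}/e_l^n$, add $n$ to $J$ and decrease $l$ by one.
> 3. Output $\mathrm{Select}(H_J)$.

**Theorem 2** (Kulesza & Taskar, 2011, Section 3.1). *For $1\le k\le\operatorname{rank}(L)$, the output of Algorithm 2 has distribution $\mathcal P_L^k$. Given the eigendecomposition, the algorithm can be run in $O(Nk^2)$ operations.*

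*Proof.* Give the state $(n,l)$ the value $e_l^n$. The initial value $e_k^N$ is positive. By Equation (8), the loop moves to $(n-1,l-1)$ with probability $\lambda_ne_{l-1}^{n-1}/e_l^n$, and to $(n-1,l)$ with probability $e_l^{n-1}/e_l^n$. It therefore never enters a state of value zero, so it ends with $l=0$, at value $1$.

Along any run the ratios telescope to $\lambda^J/e_k^N$. These numbers sum to one over the sets of size $k$, so they are the distribution of $J$. By Equations (5) and (7), the output is $Y$ with probability $\det(L_Y)/e_k^N=\mathcal P_L^k(Y)$.

For the running time, Equation (8) computes all the required $e_l^n$ in $O(Nk)$ operations. We implement the subroutine as in Edelman & Jeong (2023), storing the orthonormal basis as the columns of a matrix $Q$. After picking $i$, multiply $Q$ on the right by a Householder reflection that sends row $i$ to a multiple of $(1,0,\dots,0)$, and delete the first column. What remains is an orthonormal basis of the next subspace. The reflection is a rank-one update, so it costs $O(Nk)$, as does computing the pick probabilities. There are $k$ picks. ∎

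## 4. Comparison with earlier proofs

The shortest earlier route we know combines two results. The first is the Cauchy–Binet expansion of $\det(L_Y)$, as in Barthelmé et al. (2019, Equation 1.8). The second is an analysis of the item loop, as in Hough et al. (2006, Proposition 19) or Tremblay et al. (2018, Lemma 2.1). Table 1 lists what each route requires.

*Table 1. Ingredients of proofs of the sampling theorem.*

| Proof | Item loop | Eigenvector loop |
|---|---|---|
| Hough et al. (2006) | Iterated projections and the Gram volume formula | Cauchy–Binet, and matching of joint intensities |
| Tremblay et al. (2018) with Barthelmé et al. (2019) | Schur complements and a trace computation | Cauchy–Binet |
| This paper | Lemma 1 | Lemma 1, transposed |

Our proof uses three facts about determinants: multiplicativity for square matrices, invariance under transposition, and expansion along a row with at most one nonzero entry. It inverts no matrix and never divides by a minor. This is why zero eigenvalues and sets of probability zero need no separate treatment in Equation (4).

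Lemma 1 asks for nothing beyond the result being proved. When $A$ has independent columns, it is Theorem 2 for the rank-$k$ kernel $L=AA^\top$, where the choice of $J$ is deterministic. When the columns are dependent, both sides vanish. Any proof of Theorem 2 must cover this special case, and Equations (4) and (5) are all the determinant calculation needed to pass to a general kernel.

If Cauchy–Binet and the Gram volume formula are taken as given, the earlier route is also brief. The saving here is that neither has to be quoted or proved separately. The instance of Cauchy–Binet that earlier proofs take as an input, $\sum_J\det(B_{Y,J})^2=\det(L_Y)$, is a consequence of Equation (4).

Several of the ingredients have precedents:

- The distribution in Lemma 1 was identified by Hough et al. (2006). The basis $[\,\boldsymbol u\;\;W\,]$ in our induction is the one computed by the Householder sampler of Edelman & Jeong (2023).
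- Dereziński & Warmuth (2017) obtain Cauchy–Binet from the fact that a sampler's probabilities sum to one. Their sampler is a different one, which deletes items and is analyzed by rank-one determinant updates.
- Gillenwater et al. (2014, Lemma 1) exchange the roles of $Y$ and $J$ in a squared minor to find the posterior of $J$ given $Y$, which is our $p_G$. They start from the mixture theorem of Hough et al.

Our contribution is to use this exchange to prove the sampling theorem, with the algorithm's own item loop supplying the normalization on both sides. We have not seen this argument elsewhere.

## 5. Conclusion

We proved that the spectral samplers for DPPs and k-DPPs are exact, for every positive semidefinite kernel, from one inductive lemma about their shared item loop. Applied to the columns of $B$, the lemma gives the joint weight of an eigenvector set and an item set. Applied to the rows, it shows that these weights sum to $\det(L_Y)$. The mixture representation and both normalizing constants follow from that identity.
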